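# A short proof of the sample size formula for causal inference in observational studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the sample size formula of Liu, Yang and Li for the Hájek estimator of the average treatment effect. Their theorem makes two claims: the treatment proportion and an overlap coefficient determine the parameters of the propensity score distribution, and these parameters together with one correlation determine the standardized variance. We deduce the first claim from the inequality $\mathbb E\sqrt B<\sqrt{\mathbb EB}$ for a Beta variable $B$ and the recursion $\Gamma(x+1)=x\Gamma(x)$. We read the second off a normal moment generating function. The argument needs no projection of the outcome on the logit propensity score, no integral representation of the digamma function, and no asymptotic result on the gamma function. No assumption is added, and the outcome error need not be normal or independent of the covariates.

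## 1 Introduction

The size of a comparative study has to be chosen before its outcomes are seen. The variance of the effect estimator must therefore be predicted from a few summaries of the study population. Under randomization, the outcome variance and the treatment proportion are enough. In an observational study analyzed by inverse probability weighting, the variance also depends on the spread of the weights and on their association with the outcome.

One approach to this problem, which comes from survey sampling, multiplies the unweighted variance by a design effect (Kish, 1965). Spencer (2000) approximated the design effect when the outcome is correlated with the selection probability. Shook-Sa and Hudgens (2022) adapted design effects to causal inference, setting aside the term that reflects this correlation. A second approach models the propensity score and the outcome jointly. In this way Liu, Yang and Li (2025, Theorem 2) obtained a closed formula with only two more inputs than a trial requires, an overlap coefficient and a confounding coefficient. Their framework has since been adapted to survival outcomes (Yang, Liu and Li, 2026), hybrid controlled trials (Zhu, Yang and Wang, 2026), and trials supplemented by observational data (Cui, Yang and Yang, 2026). These papers treat other estimators and, to our knowledge, do not shorten the proof of the original theorem.

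That proof has two main parts. The identification part differentiates a ratio of gamma functions, determines the sign of the derivative from an integral representation of the digamma function, and invokes a limit of Wendel (1948). The variance part projects the outcome regression on the logit propensity score and solves for the slope and residual variance. It then establishes the conditional moments of a compound error and evaluates two Gaussian integrals.

In this paper, each part is replaced by a few lines. The facts we take as given are the Beta integral, the normal moment generating function, and the standard limit theorems for independent and identically distributed variables. The theorem belongs to Liu, Yang and Li, and the tools are classical; our contribution is the shorter route. Section 2 reduces the sample size to a variance, Section 3 evaluates that variance, and the Appendix contains all proofs.

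## 2 Variance and power of the Hájek test

Consider $N$ independent copies of $(X,Z,Y(0),Y(1))$, where $X$ is a covariate vector, $Z\in\{0,1\}$ is the treatment, and $Y(0),Y(1)$ are the potential outcomes. The observed outcome is $Y=Y(Z)$. We assume that $Z$ is independent of $\{Y(0),Y(1)\}$ given $X$, and that the propensity score $e=e(X)=\Pr(Z=1\mid X)$ lies in $(0,1)$. The Hájek estimator of $\tau=\mathbb E\{Y(1)-Y(0)\}$ is

$$
\widehat\tau_N=\frac{\sum_i Z_iY_i/e_i}{\sum_i Z_i/e_i}-\frac{\sum_i(1-Z_i)Y_i/(1-e_i)}{\sum_i(1-Z_i)/(1-e_i)},
$$

where $e_i=e(X_i)$; we set $\widehat\tau_N=0$ if an arm is empty. Write $U_z=Y(z)-\mathbb E\{Y(z)\}$ and

$$
V=\mathbb E\left(\frac{U_1^2}{e}+\frac{U_0^2}{1-e}\right). \tag{1}
$$

If $0<V<\infty$, then $N^{1/2}(\widehat\tau_N-\tau)\Rightarrow\mathsf N(0,V)$ (Lunceford and Davidian, 2004). Let $\Phi$ be the standard normal distribution function and $z_q=\Phi^{-1}(q)$. The one-sided level-$\alpha$ test rejects the hypothesis $\tau=0$ when

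$$
\widehat\tau_N>z_{1-\alpha}(V/N)^{1/2}. \tag{2}
$$

Its rejection probability is

$$
\Phi\{\tau(N/V)^{1/2}-z_{1-\alpha}\}+o(1), \tag{3}
$$

where the remainder vanishes as $N\to\infty$, uniformly in $\tau$, for a fixed law of $(X,Z,U_0,U_1)$. For completeness, Appendix A.1 proves the normal limit and (3).

As in Liu, Yang and Li (2025), *power* means the leading term of (3), and we ignore the rounding of $N$ to an integer. For $\tau>0$ and $0<\alpha<\beta<1$, the power is at least $\beta$ if and only if

$$
N\ge V(z_{1-\alpha}+z_\beta)^2/\tau^2. \tag{4}
$$

## 3 Derivation of the sample size formula

By (4), it remains to express $V$ through the design inputs. We first treat the propensity score, then the outcome, and finally combine the two.

### 3.1 Calibration of the propensity score distribution

The propensity score is logistic with a normal predictor $W$, which is a function of $X$:

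$$
e=\frac{1}{1+\exp(-W)},\qquad W\sim\mathsf N(\mu_e,\sigma_e^2). \tag{5}
$$

The investigator specifies the treatment proportion $r=\mathbb E(e)$ and the *overlap coefficient* $\phi$, which is the Bhattacharyya coefficient between the laws of $e$ in the two arms. By Bayes' rule, these laws have densities $u/r$ and $(1-u)/(1-r)$ with respect to the marginal law of $e$. Hence

$$
\phi=\frac{\mathbb E\sqrt{e(1-e)}}{\sqrt{r(1-r)}}. \tag{6}
$$

Liu, Yang and Li convert $(r,\phi)$ into $(\mu_e,\sigma_e^2)$ through a $\mathsf{Beta}(a,b)$ proxy for the law of $e$. Under this proxy, the numerator of (6) is $\Gamma(a+\frac12)\Gamma(b+\frac12)/\{(a+b)\Gamma(a)\Gamma(b)\}$ and the denominator is $\sqrt{ab}/(a+b)$. Thus

$$
r=\frac{a}{a+b},\qquad \phi=g(a)g(b),\qquad\text{where}\quad g(x)=\frac{\Gamma(x+\frac12)}{\sqrt x\,\Gamma(x)}. \tag{7}
$$

Following Aitchison and Shen (1980), they then set

$$
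\mu_e=\psi(a)-\psi(b),\qquad \sigma_e^2=\psi'(a)+\psi'(b), \tag{8}
$$

with $\psi=\Gamma'/\Gamma$. The next proposition shows that this calibration is well defined.

**Proposition 1.** *Equations (7) define a bijection between $(a,b)\in(0,\infty)^2$ and $(r,\phi)\in(0,1)^2$.*

The proof, in Appendix A.2, compares two values of $g$ directly: for $x<y$, the ratio $g(x)/g(y)$ equals $\mathbb E\sqrt B/\sqrt{\mathbb EB}$ for a Beta variable $B$. This is a moment form of the classical fact that a Gamma variable of shape $x$ is the product of a Gamma variable of shape $y$ and an independent Beta variable. The monotonicity and limits of $g$ are themselves well known; see Qi (2010) for a survey. Our use of the gamma recursion to find the limits adapts a device of Wendel (1948).

The endpoint $\phi=1$ needs no proxy. Equality in the Cauchy–Schwarz inequality in (6) forces $e/r=(1-e)/(1-r)$, so $e=r$ almost surely. Therefore

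$$
(\mu_e,\sigma_e^2)=\bigl(\log\{r/(1-r)\},\,0\bigr)\qquad\text{when }\phi=1. \tag{9}
$$

### 3.2 Weighted second moment of potential outcomes

The outcome model is that of Liu, Yang and Li:

$$
Y(z)=f(X)+z\tau+\epsilon,\qquad \mathbb E(\epsilon\mid X)=0,\qquad \mathbb V(\epsilon\mid e)=\mathbb V(\epsilon)<\infty, \tag{10}
$$

with $(f(X),W)$ jointly normal. Both potential outcomes have the same centered version $U=U_0=U_1$. Let $S^2=\mathbb V(U)>0$, and let $\rho=\mathrm{cor}(U,W)$ be the *confounding coefficient*, with $\rho=0$ if $\sigma_e=0$. Write

$$
M(t)=\mathbb E\exp(tW)=\exp(t\mu_e+t^2\sigma_e^2/2).
$$

The inverse weights are $1+\exp(-W)$ and $1+\exp(W)$, so we need only the second moment of $U$ under an exponential weight.

**Proposition 2.** *Under (5) and (10), with $(f(X),W)$ jointly normal, for every real $t$,*

$$
\mathbb E\{U^2\exp(tW)\}=S^2(1+t^2\rho^2\sigma_e^2)\,M(t). \tag{11}
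$$

Appendix A.3 gives the proof. The idea is the exponential tilting of Esscher (1932). Reweighting a normal vector by the exponential of one coordinate moves its mean and leaves its covariance unchanged. The factor $S^2+(t\rho\sigma_eS)^2$ in (11) is the unchanged variance plus the squared shift.

### 3.3 Closed form of the sample size

We can now state Theorem 2 of Liu, Yang and Li (2025).

**Theorem 1.** *Assume the setting of Section 2 and the models (5) and (10), with $(f(X),W)$ jointly normal. Let $\widetilde\tau=\tau/S>0$ and $0<\alpha<\beta<1$. The smallest sample size at which test (2) has power $\beta$ is*

$$
N=\frac{\widetilde V\,(z_{1-\alpha}+z_\beta)^2}{\widetilde\tau^2},\qquad
\widetilde V=2\left\{1+(1+\rho^2\sigma_e^2)\exp\left(\frac{\sigma_e^2}{2}\right)\cosh(\mu_e)\right\}. \tag{12}
$$

*Every pair of inputs $r\in(0,1)$ and $\phi\in(0,1]$ determines exactly one pair $(\mu_e,\sigma_e^2)$, through (7) and (8) if $\phi<1$ and through (9) if $\phi=1$.*

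The proof, in Appendix A.4, evaluates (11) at $t=0,1,-1$. When $\phi=1$, formula (12) gives the randomized trial value $\widetilde V=1/\{r(1-r)\}$.

**Remark 1.** The original statement takes $\rho\in[0,1)$. Our variance calculation never divides by $\sigma_e$ and never uses a normal density. It therefore covers all $\rho\in[-1,1]$ and the case $\sigma_e=0$ without a limiting argument.

**Remark 2.** The scope of the theorem is the same as in the original paper. The identity $V=S^2\widetilde V$ is exact under the model, the estimator uses the true propensity score, and power is understood as in (3). For $\phi<1$, the inputs $(r,\phi)$ are exact summaries of the Beta proxy and approximate summaries of the logit-normal law given by (8). The theorem makes no claim about the accuracy of that approximation.

**Remark 3.** Expression (6) and the exponential form of the weights appear in Appendices B.3 and A.7 of Liu, Yang and Li (2025). Cui, Yang and Yang (2026, Section 3.1) also use (6), and they combine the expansion $1/\{e(1-e)\}=2+\exp(W)+\exp(-W)$ with jointly normal scores. That calculation concerns an augmented estimator, where the outcome enters through a constant residual variance. For the Hájek estimator, the squared outcome is correlated with the weight, and Proposition 2 accounts for this dependence.

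## 4 Discussion

The proof is short because each step computes only what the theorem uses. Identification requires the ordering of the values of $g$, and this is available without a derivative. Once $g$ is known to be monotone, its two limits exist, and a single identity determines both.

Similarly, the variance requires only three weighted moments of the outcome. The original derivation finds the conditional mean and variance of $U$ given $W$ and then integrates them against the weights. Working with exponential weights from the start removes the slope, the residual variance, the compound error and its conditional moments. The conditional description remains useful for estimands such as the effect in the overlap population, whose weights are not finite sums of exponentials in $W$.

## References

Aitchison, J. and Shen, S. M. (1980). Logistic-normal distributions: some properties and uses. *Biometrika*, 67, 261–272.

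Cui, B., Yang, Y. and Yang, F. (2026). When does observational data help? Power and sample size calculation for combining randomized trials and observational studies. arXiv:2612.25961.

Esscher, F. (1932). On the probability function in the collective theory of risk. *Skandinavisk Aktuarietidskrift*, 15, 175–195.

Kish, L. (1965). *Survey Sampling*. Wiley, New York.

Liu, B., Yang, C. and Li, F. (2025). Sample size and power calculations for causal inference in observational studies. arXiv:2501.11181. Numbering refers to the version of May 2026.

Lunceford, J. K. and Davidian, M. (2004). Stratification and weighting via the propensity score in estimation of causal treatment effects: a comparative study. *Statistics in Medicine*, 23, 2937–2960.

Qi, F. (2010). Bounds for the ratio of two gamma functions. *Journal of Inequalities and Applications*, Article 493058.

Shook-Sa, B. E. and Hudgens, M. G. (2022). Power and sample size for observational studies of point exposure effects. *Biometrics*, 78, 388–398.

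Spencer, B. D. (2000). An approximate design effect for unequal weighting when measurements may correlate with selection probabilities. *Survey Methodology*, 26, 137–138.

Wendel, J. G. (1948). Note on the gamma function. *American Mathematical Monthly*, 55, 563–564.

Yang, C., Liu, B. and Li, F. (2026). Sample size and power calculations for causal inference with time-to-event outcomes. arXiv:2605.10088.

Zhu, K., Yang, S. and Wang, X. (2026). Power and sample size calculations for hybrid controlled trials. arXiv:2608.26475.

## Appendix A. Proofs

### A.1 Proof of Equation (3)

Put $w_1=Z/e$ and $w_0=(1-Z)/(1-e)$, and let a bar denote a sample mean. Unless an arm is empty, which has probability tending to zero,

$$
\widehat\tau_N-\tau=\frac{\overline{w_1U_1}}{\overline{w_1}}-\frac{\overline{w_0U_0}}{\overline{w_0}}. \tag{13}
$$

By unconfoundedness and $w_1w_0=0$, we have $\mathbb E(w_z)=1$, $\mathbb E(w_zU_z)=0$ and

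$$
\mathbb E\{(w_1U_1-w_0U_0)^2\}=\mathbb E(w_1^2U_1^2)+\mathbb E(w_0^2U_0^2)=V.
$$

Apply the law of large numbers to the denominators in (13) and the central limit theorem to the pair of numerators. Slutsky's theorem gives $T_N=(N/V)^{1/2}(\widehat\tau_N-\tau)\Rightarrow\mathsf N(0,1)$. Since $\Phi$ is continuous, the distribution functions converge uniformly.

Test (2) rejects when $T_N>z_{1-\alpha}-\tau(N/V)^{1/2}$, which gives (3). The remainder is uniform in $\tau$ because neither the right side of (13) nor the event of an empty arm involves $\tau$. $\square$

### A.2 Proof of Proposition 1

For $0<x<y$, let $B\sim\mathsf{Beta}(x,y-x)$, so that $\mathbb E(B^s)=\Gamma(x+s)\Gamma(y)/\{\Gamma(x)\Gamma(y+s)\}$ for $s>0$. Since $\sqrt B$ has positive variance,

$$
\frac{g(x)}{g(y)}=\frac{\mathbb E\sqrt B}{\sqrt{\mathbb EB}}<1.
$$

The positive continuous function $g$ is therefore strictly increasing, and its limits at $0$ and $\infty$ exist in $[0,\infty]$. The recursion $\Gamma(x+1)=x\Gamma(x)$ gives

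$$
g(x)\,g\left(x+\tfrac12\right)=\sqrt{\frac{x}{x+\frac12}}.
$$

Letting $x\to0$ and $x\to\infty$ shows that $g(0+)=0$ and $g(\infty)=1$.

The first equation in (7) says that $(a,b)=(kr,k(1-r))$ for some $k>0$. Along this ray, $g(a)g(b)$ increases continuously and strictly from $0$ to $1$. It thus takes each value in $(0,1)$ exactly once, and no other value. $\square$

### A.3 Proof of Proposition 2

Write $U=F+\epsilon$ with $F=f(X)-\mathbb E\{f(X)\}$. By (10), $\epsilon$ is orthogonal to every square-integrable function of $X$, in particular to $F\exp(tW)$ and to $W$. Also $\mathbb E(\epsilon^2\mid W)=\mathbb V(\epsilon)$, since $W$ and $e$ determine each other. Hence $c=\mathrm{Cov}(F,W)$ equals $\rho\sigma_eS$, and

$$
\mathbb E\{U^2\exp(tW)\}=\mathbb E\{F^2\exp(tW)\}+\mathbb V(\epsilon)M(t). \tag{14}
$$

Joint normality gives

$$
\mathbb E\exp(sF+tW)=M(t)\exp\{stc+s^2\,\mathbb V(F)/2\}.
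$$

This is finite for all $(s,t)$, so we may differentiate under the expectation. The second derivative in $s$ at $s=0$ is

$$
\mathbb E\{F^2\exp(tW)\}=\{\mathbb V(F)+t^2c^2\}M(t).
$$

Substituting in (14) and using $\mathbb V(F)+\mathbb V(\epsilon)=S^2$ proves (11). $\square$

### A.4 Proof of Theorem 1

By (1), (5) and Proposition 2,

$$
V=\mathbb E\bigl[U^2\{2+\exp(W)+\exp(-W)\}\bigr]=2S^2+S^2(1+\rho^2\sigma_e^2)\{M(1)+M(-1)\}.
$$

Since $M(1)+M(-1)=2\exp(\sigma_e^2/2)\cosh(\mu_e)$, we have $V=S^2\widetilde V\in(0,\infty)$, and (4) yields (12). The last assertion of the theorem follows from Proposition 1 and (8) when $\phi<1$, and from (9) when $\phi=1$. $\square$
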